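# A Sliding-Counter Proof that Real-Time Reinforcement Learning Is Tractable in Deterministic Domains

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Exploration, Real-Time Search, Worst-Case Complexity

## Abstract

Koenig and Simmons proved that admissible Q-learning reaches a goal state within $O(ed)$ steps in a deterministic domain with $e$ actions and depth $d$. We prove this theorem with the pigeonhole principle. The agent plays the blank of a sliding puzzle whose tiles are counters. There are fewer than $2e$ counters, every step adds one to one of them, and none ever exceeds $d+1$. The counting needs no invariant on sums of values and no special case for actions that leave the state unchanged. It implies the original explicit bound and has the best possible leading constant. The same counters yield the bounds for finding optimal policies and for value-iteration.

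## 1 Introduction

Suppose that an agent is placed in an unknown directed graph and has to walk to a goal. It learns where an action leads only by executing it, and it may update one stored number after each move. How many moves can it need?

[8] showed that uninformed reinforcement learning can need exponentially many moves on average. [2] obtained a quadratic bound for the LRTA* algorithm of [5], which knows the successors of its current state, provided that every action changes the state. Koenig and Simmons [3], see also [4], proved that Q-learning [7] is polynomial without either assumption if actions are penalized or the initial values are high. Their proof maintains two inequalities that relate the elapsed time, the sum of all stored values, and the number of steps that did not change the state. We replace these inequalities with a rule for moving counters.

The setting is that of [3]. $S$ is a set of $n\ge2$ states, $s_0$ is the start state, and $G\ne\emptyset$ is the set of goal states. The sets $A(s)$ of actions available in the states $s$ are regarded as disjoint, and there are $e$ actions altogether. Action $a\in A(s)$ leads to $succ(a)$, and is an **identity action** if $succ(a)=s$. We write $d(s,s')$ for the length of a shortest path from $s$ to $s'$. The **goal distance** is $gd(s):=\min_{g\in G}d(s,g)$, and the **depth** is $d:=\max_{s,s'}d(s,s')$. The state space is strongly connected, so $1\le d<n\le e$.

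The results are as follows. We prove the main theorem of [3], its Theorem 2, with the explicit bound $(e+n-1)(d+1)$. The proof, in Section 3.1, allows real initial values, both update rules, identity actions, duplicate actions, and arbitrary tie breaking. The remaining sections derive the companion results on discounting, goal rewards, optimal policies, and value-iteration. The appendix contains the proofs of the last two, together with the lower bounds. No result from the literature is assumed.

## 2 Q-Learning and Task Representation

In the **action-penalty representation**, every action has reward $-1$. We reverse all signs and work with costs. Q-learning then stores a value $q(a)$ for every action, and the value of a state is

$$u(s):=\min_{a\in A(s)}q(a).$$

In the notation of [3], $q=-Q$ and $u=-U$. While its current state $s$ is not a goal state, the agent repeats the following **step**:

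1. Select any $a\in A(s)$ with $q(a)=u(s)$.
2. Execute $a$, arriving in $s':=succ(a)$.
3. Update $q(a)$, as specified in Definition 3.

Discounting and the goal-reward representation are treated in Sections 3.3 and 3.4.

## 3 Reaching a Goal State with Q-Learning

### 3.1 Complexity Analysis

The three definitions are those of [3].

**Definition 1** *Values are* **consistent** *iff $q(a)=0$ for the actions of goal states and $0\le q(a)\le 1+u(succ(a))$ for all other actions.*

**Definition 2** *Values are* **admissible** *iff $q(a)=0$ for the actions of goal states and $0\le q(a)\le 1+gd(succ(a))$ for all other actions.*

**Definition 3** *A Q-learning algorithm is* **admissible** *iff either*

- *(i) it starts with consistent values and sets $q(a):=1+u(s')$, or*
- *(ii) it starts with admissible values and sets $q(a):=\max(q(a),1+u(s'))$.*

For example, all values may start at zero. The first lemma is standard.

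**Lemma 1** *The values of an admissible Q-learning algorithm never decrease, are always admissible, and satisfy $u\le gd$.*

Proof: In case (i), consistency says that the update does not lower $q(a)$. Thus no state value drops, and the values stay consistent. Consistency along a shortest path to $G$ gives $u\le gd$, and hence admissibility.

In case (ii), the update plainly lowers nothing. Admissibility of the first action of a shortest path to $G$ gives $u\le gd$, so the update preserves admissibility. ∎

Call the $n$ states and the $e$ actions **places**. On every place except $s_0$, put a **counter** that shows the initial value of that place. Think of a step as taking the agent from $s$ onto $a$, and from $a$ onto $s'$. The counters in its way slide in the opposite direction:

> **Slide the counter on $a$ to $s$. Then slide the counter on $s'$ to $a$, and add one to it.**

**Lemma 2** *Between steps, the agent's state is empty, every other place holds one counter, and no counter shows more than the value of its place.*

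Proof: This holds initially. The counter that slides to $s$ shows at most $q(a)=u(s)$. Now every state holds a counter that shows at most its value. The counter that slides from $s'$ to $a$ therefore ends up showing at most $1+u(s')$, and the update makes $q(a)$ at least that large. This leaves $s'$ empty, and no value has decreased. ∎

**Theorem 1** *An admissible Q-learning algorithm reaches a goal state within $(e+n-1)(d+1)=O(ed)$ steps.*

Proof: Every step adds one to one of the $e+n-1$ counters. Each counter starts at zero or above and, by Lemmas 1 and 2, never exceeds $d+1$. ∎

This completes the proof of the main theorem. Adding up the counters shows how initial knowledge helps. Let $q^0,u^0$ be the initial values, and let

$$E_A:=\sum_{s\notin G}\sum_{a\in A(s)}\bigl(1+gd(succ(a))-q^0(a)\bigr),\qquad E_S:=\sum_{s\notin G}\bigl(gd(s)-u^0(s)\bigr)$$

be their total errors on actions and on states.

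**Theorem 2** *An admissible Q-learning algorithm reaches a goal state within $u^0(s_0)+E_A+E_S\le u^0(s_0)+2E_A$ steps.*

Proof: The total of the counters starts $u^0(s_0)$ below the total of the values, gains one per step, and never overtakes it. The total of the values gains at most $E_A+E_S$, by Lemma 1. Finally, $E_S\le E_A$, because the error of a non-goal state is at most that of its initially cheapest action. ∎

The weaker of these two bounds is Lemma 2 of [3].

Since $d<n$, the algorithm needs $O(en)$ steps. If there are no duplicate actions, that is, no two actions of one state with the same successor, then $e\le n^2$ and it needs $O(n^3)$ steps. Appendix B.1 shows that both bounds are tight and that the leading constant in Theorem 1 cannot be lowered.

### 3.2 Comparison to Other Proofs

The simplest earlier argument known to us is the potential argument that goes back to [2]. Without identity actions it is short: the sum of all action values, except the one about to be updated, gains at least one per step (compare Theorem 26 of [3]).

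This statement is false for identity actions, because the update can then change the value of the state that the agent has just entered. For the full theorem, [3] counts such steps separately, proves two inequalities by an induction with two cases, and then eliminates the extra count (Theorems 25 and 27–29). Its reduction of Q-learning to value-iteration (Theorem 65) excludes identity actions. The later framework of [1] also assumes them away to simplify its proofs.

Two changes remove this work. First, states and actions are both places, so the agent always moves to a different place. The proof of Lemma 2 never asks whether $s'=s$. If it is, the same counter slides twice. Second, the invariant compares one counter with one value. It is checked by reading off the action selection rule for the first slide and the update rule for the second.

The argument has recognizable ancestors. The total of the counters is a relative of the old potential. Lemma 1 and the idea of treating actions as locations are in [3]. Following tokens that swap places and then applying the pigeonhole principle is the device of Friedgut's "pedestrian" proof of the Graham–Kleitman theorem on increasing walks, described in [6]. We know of no earlier use of it for real-time search.

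### 3.3 Discounting

As observed in [3], a discount factor $0<\gamma<1$ only changes the scale of the values. A path of length $x$ now costs

$$\varphi(x):=\frac{1-\gamma^x}{1-\gamma}.$$

Accordingly, $1+u(\cdot)$ becomes $1+\gamma u(\cdot)$ in Definitions 1 and 3, and the upper bound in Definition 2 becomes $\varphi(1+gd(succ(a)))$.

The function $\varphi$ is an increasing bijection from $[0,\infty)$ to $[0,1/(1-\gamma))$, and $\varphi(1+x)=1+\gamma\varphi(x)$. Admissible values lie in its range. So do consistent ones, since they satisfy $u(s)\le\varphi(gd(s))$ by induction on $gd(s)$. Applying $\varphi^{-1}$ to all values therefore turns a discounted admissible run into an undiscounted one with the same steps. Hence Theorem 1 holds for every discount factor.

### 3.4 Using Different Initial Q-Values

In the **goal-reward representation**, the reward $r$ is one for entering a goal state and zero otherwise, and $0<\gamma<1$. The agent selects an action with the largest value $Q(a)$ and sets $Q(a):=r+\gamma\max_{b\in A(s')}Q(b)$. It is **one-initialized** if the actions of non-goal states start with value one and all others with value zero.

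**Theorem 3** *One-initialized Q-learning with goal-reward representation reaches a goal state within $(e+n-1)(d+1)$ steps.*

Proof: Write $Q(a)=\gamma^{q(a)}$ in non-goal states. Then $q$ starts at zero, and the largest $Q(a)$ is the smallest $q(a)$. Until a goal state is entered, the update is $q(a):=1+u(s')$. Thus Theorem 1 applies. ∎

## 4 Finding Optimal Policies with Q-Learning

The **bi-directional Q-learning algorithm** of [3] finds shortest paths from all states to $G$. It keeps two zero-initialized tables $q_f$ and $q_b$, with state values $u_f$ and $u_b$. It also marks actions. Initially none is marked, and whenever the agent is in a goal state it marks all actions of that state. A state $s$ is **done** iff some marked $a\in A(s)$ has $q_f(a)=u_f(s)$.

- In a state that is not done, the agent takes a **forward step**, which is a Q-learning step with table $q_f$ and update (i). It marks the executed action if the successor state was done before the step.
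- In a state that is done, it takes a **backward step**, which is a Q-learning step with table $q_b$ and update (i).

Version 1 is given a bound $D\ge d$ and stops as soon as a backward step raises a value $u_b(s)$ above $D$. Version 2 needs no bound. It counts the visited non-goal states that are not done and the unexecuted actions of visited goal states, and stops when none remain.

**Theorem 4** *Version 1 stops within $O(eD)$ steps and version 2 within $O(ed)$ steps. At that time $u_f=gd$, and it is an optimal policy to select, in every non-goal state, a marked action with the least $q_f$-value.*

The proof, in Appendix A.1, uses one set of counters per table. A switch between the tables costs one new counter, and there are only $O(e)$ switches.

## 5 Complexity of Value-Iteration

Value-iteration stores only the values $u(s)$, which are non-negative and zero on $G$. In state $s\notin G$, it moves to a successor $s'$ with the least value.

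**Definition 4** *A value-iteration algorithm is* **admissible** *iff either*

- *(i) initially $u(s)\le1+u(succ(a))$ for all $s\notin G$ and $a\in A(s)$, and it sets $u(s):=1+u(s')$, or*
- *(ii) initially $u\le gd$, and it sets $u(s):=\max(u(s),1+u(s'))$.*

**Theorem 5** *An admissible value-iteration algorithm reaches a goal state within $2\sum_s gd(s)\le\min(2nd,\,n^2-n)$ steps. Without identity actions, $\sum_s gd(s)$ steps suffice.*

These are Lemma 4 and Theorem 9 of [3]. The proof, in Appendix A.2, lets all actions of a state share one place. Both step bounds are attained (Appendix B.2). The change of scale of Section 3.3 extends them to the discounted case.

## 6 Conclusion

Q-learning selects an action whose value equals that of the current state, and leaves it with a value at least one above the value it read in the next state. These two facts justify the two slides. Since values never decrease and never exceed $d+1$, the $O(ed)$ bound follows by counting the counters. The same construction accounts for initial knowledge, bi-directional Q-learning, and value-iteration.

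## Appendix

## A Upper Bounds

### A.1 Finding Optimal Policies with Bi-Directional Q-Learning

Proof of Theorem 4: Both tables initially satisfy $q(a)\le1+u(succ(a))$ for every action. As in Lemma 1, this persists and no value decreases. Following a shortest path gives, for either table,

$$u(s)\le d(s,z)+u(z)\qquad\text{for all } s,z\in S. \tag{1}$$

No forward step starts in a goal state, so $u_f=0$ on $G$, and (1) gives $u_f\le gd$.

*Done states are correct.* A done state stays done, because no forward step starts there. We show by induction on time that done states have $u_f(s)=gd(s)$, and that marked actions of non-goal states have $q_f(a)=1+gd(succ(a))$.

Such an action receives this value when it is marked, since its successor is done. It is never again used in a forward step, since a state with a marked cheapest action is done. If a non-goal state $s$ is done because of $a$, then

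$$gd(s)\ge u_f(s)=1+gd(succ(a))\ge gd(s).$$

This completes the induction and shows that $a$ is optimal.

*All states are done at termination.* If some $u_b(s)$ exceeds $d$, then (1) makes $u_b$ positive everywhere. Every action has then been executed in a backward step, so every state is done. This proves version 1 correct. It also shows that version 2 stops no later than version 1 with $D=d$.

When version 2 stops, every visited non-goal state has $u_f=gd>0$, so all of its actions have been executed. The same is true of visited goal states by the stopping rule. By strong connectivity, all states have been visited, and hence all are done.

*Number of steps.* It suffices to treat version 1. A **phase** is a maximal run of steps of one kind. If a forward step is followed by a backward step, then it either marked a new action or ended in a state that has just become done. This happens at most $e+n$ times, so there are at most $e+n+1$ phases of each kind.

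Use separate counters for each table, starting with a zero on every place. When a phase of that table begins, discard the counter on the agent's state. When the phase ends, fill the empty place with a new zero. Within phases, the proof of Lemma 2 applies unchanged. Each table uses at most $2(e+n)+1$ counters.

A counter is increased only when it leaves a state, and all state values are at most $D$ before every step. Each counter is therefore increased at most $D+1$ times, which gives $O(eD)$ steps. ∎

### A.2 Value-Iteration

Proof of Theorem 5: The values never decrease and satisfy $u\le gd$. In case (i) this follows as in Lemma 1. In case (ii) it follows from $1+u(s')\le1+\min_{a\in A(s)}gd(succ(a))=gd(s)$.

As places, take every state $s$ and a twin $\bar s$, both with value $u(s)$. Let $\bar s$ play the role of the executed action in the sliding rule. The first slide is between places of equal value. The second puts at most $1+u(s')$ on $\bar s$, and the update makes the value of $\bar s$ at least that large. Thus Lemma 2 holds. The total of the counters starts at zero or above, gains one per step, and never exceeds $2\sum_s gd(s)$.

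Without identity actions, omit the twins and slide the counter from $s'$ directly to $s$, adding one. This halves the bound.

Finally, the goal distances take every integer value from zero to their maximum, so their sum is at most $0+1+\dots+(n-1)$. It is also at most $nd$. ∎

## B Lower Bounds

The domains below follow the examples of [3]. The states are $1,\dots,n$, the start state is $1$, the only goal state is $n$, and all values start at zero.

### B.1 Reaching a Goal State with Q-Learning

Begin with the cycle $1\to2\to\dots\to n\to1$, to which we add actions. An unexecuted action has the least possible value, zero. Ties can therefore be broken so that $i\to i+1$ is the last action of state $i$ to be tried. The same can happen to any algorithm that cannot tell untried actions apart.

First add $e-n$ actions from $n-1$ to $1$. The agent executes all of them and so takes at least $(e-n+1)(n-1)$ steps. Here $d=n-1$, so this is $\Omega(ed)=\Omega(en)$ for $e\ge2n$. Its ratio to the bound of Theorem 1 tends to one as $n$ and $e/n$ tend to infinity.

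Alternatively, add one action $i\to j$ for every $j<i<n$. This creates no duplicate actions. The agent executes each added action and must make up for it with $i-j$ steps along the cycle. It takes at least $\sum_{j<i<n}(i-j)=\binom n3=\Omega(n^3)$ steps.

### B.2 Reaching a Goal State with Value-Iteration

Give state $1$ an action to every other state, and give each state $i>1$ an action to $i-1$. Then $gd(i)=i$ for $i<n$. Unvisited states have value zero, so the successive departures from state $1$ can lead to $2,3,\dots,n$. This takes

$$2+3+\dots+(n-1)+1=\frac{n^2-n}{2}$$

steps, and leaves $u(i)=i$ after every departure from a state $i<n$.

Now add an identity action to every state. On first reaching $i<n$, the agent can execute it $i$ times, raising $u(i)$ from $0$ to $i$, and then continue as before. This doubles the number of steps to $n^2-n$.
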